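# Learning from Group Comparisons: Short Ratings Need Superlinearly Many Games for Pure Higher Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a rating system can learn interactions among three or more teammates. A rating system stores $s$ bits for each of $n$ players, sees each game once, and changes only the ratings of the participants. Its update and prediction rules are arbitrary. Elo, TrueSkill and one-pass stochastic gradient descent on per-player factors are examples when run at finite precision. We consider uniformly random games of fixed size whose outcomes are uncorrelated with the hidden types of any $d-1$ players. For fixed $d\ge3$, we prove that every rating system needs

$$\Omega\Big(n\,\big(n/(s+\log n)\big)^{\frac{d-2}{d-1}}\Big)$$

games to beat a coin flip by a constant, although $O(n)$ games suffice statistically. For three-player interactions and ratings of $n^{o(1)}$ bits, this is $n^{3/2-o(1)}$ games. The bound uses no complexity assumption. It extends to systems advised by an all-knowing referee, where it is tight up to logarithms above a stated advice length. For systems without advice, we show that raising the exponent would imply a superlinear circuit lower bound.

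## 1 Introduction

Online games with millions of players predict their matches from ratings. Each player carries a short record, and a game revises only the records of the people who took part. This keeps the memory linear in the number of players and makes each game cheap to process.

Classical ratings describe individual skill. Li et al. [1] showed that interactions between teammates can improve prediction considerably. To handle many players, they assign each one a short latent vector and train these vectors by stochastic gradient descent (SGD). One SGD step again touches only the participants. They treat pairs of players and leave higher orders for future work.

The natural next step is to keep the short vectors and find a suitable update rule for triples. This raises two questions:

- Can any rule of this form learn interactions of order three or more from a nearly linear number of games?
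- If not, how many games are provably necessary?

We answer the first question negatively for pure interactions, meaning those with no lower order effect, under uniformly random games. With ratings of $n^{o(1)}$ bits and one pass over the data, an interaction of fixed order $d\ge3$ requires $n^{2-1/(d-1)-o(1)}$ games. This holds for a rank-one interaction, for every fixed team size of at least $d$, and for both Bradley–Terry and noiseless outcomes. For $d=3$, it matches the exponent $3/2$ that is conjectured for polynomial-time tensor completion. Here it is a theorem, and the update rule may use unlimited computation.

For the second question, we show that the exponent $2-1/(d-1)$ is sharp in two senses. The lower bound tolerates a limited amount of advice from a referee who knows the truth, and with that advice a simple voting rule attains it up to logarithms. Without advice, the exponent is still attained up to an arbitrarily small loss if a certain optimization problem has nearly linear circuits. A larger exponent would therefore prove that it has none.

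## 2 Problem Setting

There are $n$ players with hidden types $x_1,\dots,x_n$, drawn independently from a distribution $\pi$ with full support on a finite set. A game has $m=2L$ seats, and the first $L$ form the first team. Game $t$ has a lineup $I_t=(i_1,\dots,i_m)$ of distinct players, chosen uniformly at random. Its outcome $o_t\in\{\pm1\}$ has mean $b(I_t;x_{i_1},\dots,x_{i_m})$. Games are independent given the types, and the learner knows $b$ and $\pi$.

**Assumption 1.** *(No effects below order $d$). For every lineup $I$ and every set $S$ of at most $d-1$ seats,*
$$\mathbb E\big[b(I;\xi_1,\dots,\xi_m)\mid \xi_a,\ a\in S\big]=0,$$
*where $\xi_1,\dots,\xi_m$ are independent with law $\pi$.*

The *record* of a player consists of an identity and an $s$-bit rating, so it lies in $\mathcal R=[n]\times\{0,1\}^s$. A *rating system* consists of:

- initial ratings, which do not depend on the types;
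- update maps $U_{t,a}:\mathcal R^m\times\{\pm1\}\to\mathcal R$, which take the participants' records and the outcome of game $t$, and return the new record for seat $a$ with its identity unchanged;
- predictors $P_t:\mathcal R^m\to[-1,1]$.

The maps are arbitrary and may depend on $n$ and $t$. Randomized systems are covered by fixing their coins. A system *with $B$ bits of advice* is a list of $2^B$ rating systems, from which a referee picks one after seeing all types and all games. This includes restarts, tuning in hindsight, and broadcasts to all players whose contents and times take $B$ bits in total.

The *advantage* $\mathrm{Adv}_t$ is the expectation of $o\cdot P_t$ on a fresh game, given the types and the first $t$ games. Predicting a sign with mean $P_t$ has accuracy $(1+\mathrm{Adv}_t)/2$.

We write $\sigma=s+\log n$. Constants depend only on $m$, $d$ and $\pi$. In the upper bounds, they may also depend on the link function and on the parameter $\delta$ of Theorem 3.

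## 3 Related Work

**Ratings and factorization models.** TrueSkill [2] rates individuals from team results, and multidimensional Elo [3] adds a latent vector to each rating. Tang, Wang and Jin [4] study Elo as a no-regret algorithm and observe that vector ratings can do worse on sparse data. Higher order factorization machines [5] extend the kind of model used in [1] to any order. Our bound covers one pass of any such method with finite-precision parameters and optimizer state stored per player. It does not cover repeated passes over the same games.

**Tensor completion and planted constraints.** Third order noisy tensor completion is possible in polynomial time from $\tilde O(n^{3/2})$ entries [6]. Evidence for a barrier at $n^{d/2}$ comes from statistical queries [7], sum-of-squares [8] and low-degree polynomials [9], and reductions connect different versions of the problem [10]. There are also lower bounds for online SGD in Gaussian models [11], and for first order methods with a bounded number of iterations [12]. These results do not cover arbitrary rating updates. A rating can store whole games, and after $O(n\log n)$ games it can depend on every other player, so its history is not locally a tree. For $d\ge4$ our exponent is below $d/2$, and Theorem 3 explains why.

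**Memory lower bounds.** Unconditional sample bounds are known for learners with small total memory, for example for Goldreich's generator [13] and for tensor PCA [14]. Total memory is not the obstacle here. A learner can store $O(n)$ games in $O(n\log n)$ bits and search all type vectors, which gives any fixed excess error. Our bound comes from the way memory is divided among the players.

**Other related work.** A rating system is a population protocol with large states, and Theorem 3 uses the standard epidemic broadcast from that area [15]. The lower bound borrows three familiar ideas: description-length arguments for adaptively chosen statistics [16], tangent sequences from decoupling [17], and Maurey's sampling argument [18]. To our knowledge, the backward averaging and the induction that combine them are new.

## 4 Limits of short ratings

**A basic model of higher order interactions.** Let $L\ge d$, and divide the players into $d+1$ known roles $R_0,\dots,R_d$ of equal size $n'=n/(d+1)$. Role $0$ is neutral, and the other players are *active*. Types are uniform signs. The strength of a team $A$ is

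$$F(A)=\prod_{r=1}^d\ \sum_{i\in A\cap R_r}x_i .$$

Thus every group of $d$ teammates with different active roles contributes the product of its signs. When $A$ plays $A'$, the outcome has mean $\varphi(F(A)-F(A'))$. The link $\varphi:\mathbb R\to[-1,1]$ is odd, with $\theta=\varphi(1)>0$. We call this the *combo model*. The Bradley–Terry link is $\varphi(z)=\tanh(z/2)$. The clean and flip sign models of [1] correspond to multiples of $\operatorname{sgn}$, with ties decided by a coin.

The combo model satisfies Assumption 1. Any $d-1$ seats miss some active role, and negating the signs in that role negates both team strengths.

### 4.1 A lower bound on the number of games

**Theorem 1.** *(Lower bound for all rating systems). Suppose Assumption 1 holds with $d\ge3$. There are constants $c,C>0$ with the following property. Let*

$$C\sqrt{\sigma/n}\le\varepsilon\le1,\qquad B\le cn\varepsilon,\qquad T\le cn\min\Big\{\varepsilon^{-(d-2)},\ \frac{n\varepsilon}{\sigma}\Big\}.$$

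*For every system with $s$-bit ratings and $B$ bits of advice, with probability at least $1-e^{-cn\varepsilon}$,*

$$\max_{t\le T}|\mathrm{Adv}_t|\le C\big(\varepsilon^{d/2}+1/n\big).$$

Taking $\varepsilon=C(\sigma/n)^{1/(d-1)}$ and adjusting the constants gives the main consequence.

**Corollary 1.** *Suppose Assumption 1 holds with $d\ge3$, and $\sigma\le cn$. After any*

$$T\le c\,n\,(n/\sigma)^{\frac{d-2}{d-1}}$$

*games, a rating system has accuracy at most $\frac12+C\sqrt{\sigma/n}$ with probability $1-o(1)$.*

In particular, learning the combo model from $n^{1+o(1)}$ games requires ratings of $n^{1-o(1)}$ bits. That is essentially the quadratic total memory that factorization is meant to avoid.

The proof does not use the division into teams, so it also applies to planted $d$-XOR. It holds even without noise, where Gaussian elimination needs only $O(n\log n)$ equations.

**Idea of the proof.** Consider a rule that guesses a player's type from the final record. We pull this rule back to time zero through simulated games whose outcomes are fair coins. These games occur at twice the rate of one player's real games, and each is applied with weight one half. The weights preserve the mean effect of the games, while concavity gives a gain that pays for their variance. One simulated history serves all $n$ players and takes only $O(\sigma T/n)$ bits on average, so a union bound is affordable.

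Replacing real outcomes by coins causes an error that involves $d-1$ types at once. We bound it using guessing rules with longer descriptions at earlier times. An induction that trades description length against time and accuracy closes the argument.

### 4.2 How far can the bound be improved?

We say that a system *learns* the combo model if its final ratings determine $F(A)$ for every team $A$ by a fixed rule applied to that team's records. It then predicts optimally, and its advantage is at least a positive constant.

**Theorem 2.** *(Upper bound with or without advice). Let $d\ge2$ and $0\le B\le n$. A system with $O(\log n)$-bit ratings and $B$ bits of advice learns the combo model from*

$$O\Big(n\,\big(n/(B+1)\big)^{d-2}\log^2n\Big)$$

*games, with probability bounded below by a positive constant.*

For $d=2$, this gives $O(n\log^2n)$ games without advice. In the combo model, the polynomial gap therefore starts exactly at order three.

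For $d\ge3$, apply Theorem 1 with $\varepsilon$ proportional to $B/n$. Provided the ratings have at least a large enough multiple of $\log n$ bits, the two theorems agree up to a factor $\log^2n$ throughout the range

$$Cn(\sigma/n)^{1/(d-1)}\le B\le cn.$$

At the left endpoint, they give the number of games in Corollary 1.

We now remove the referee. The input of $\mathrm{MaxXOR}_k$ is a list of $M$ entries over at most $M$ sign variables. Each entry is either blank or an equation prescribing a product of $k$ variables. The output is the lexicographically first assignment that satisfies the most equations.

**Theorem 3.** *(A larger exponent implies circuit lower bounds). Suppose that, for every fixed $k$, $\mathrm{MaxXOR}_k$ has Boolean circuits of fan-in two and size $M^{1+o(1)}$. Then for every $d\ge3$ and $\delta>0$, a system with $O(\log n)$-bit ratings and no advice learns the combo model from $n^{2-1/(d-1)+\delta+o(1)}$ games, with probability $1-o(1)$.*

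The hypothesis is presumably false, but we know of no superlinear circuit lower bound for this function. Increasing the exponent of $n$ in Corollary 1 for logarithmic ratings would provide one. The proofs are in the appendix.

## 5 Conclusions

With one pass over uniformly random games, short per-player ratings cannot learn a pure interaction of order three or more from nearly linear data. No choice of loss, optimizer or prediction rule avoids this. A method that does better must leave this setting, for example by revisiting games, choosing lineups, using shared memory, or relying on lower order effects.

The exact number of games without advice remains open. For $d=3$ and logarithmic ratings, our unconditional bounds place it between $n^{3/2}$ and $n^2$, up to logarithms.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

Fix one deterministic rating system. We handle advice at the end. By the choice of $C$ and $c$, we may assume that $n$ is large, $\varepsilon\ge1/n$ and $T\le n^2$. Let $\rho_i^t$ be the record of player $i$ after $t$ games.

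Choose a basis $\chi_0=1,\chi_1,\chi_2,\dots$ for the functions of one type, such that the nonconstant members have mean zero and values in $[-1,1]$. Expand

$$b(I;\xi)=\sum_\alpha b_\alpha(I)\prod_{a=1}^m\chi_{\alpha_a}(\xi_a).\tag{1}$$

The coefficients are bounded by a constant $C_0\ge1$. Conditioning on the seats in $S$ keeps exactly the terms supported in $S$. Assumption 1 therefore implies that only indices $\alpha$ with at least $d$ nonzero entries occur.

On lineups with a repeated identity, set $b=b_\alpha=0$ and extend the system's maps arbitrarily. Since records contain identities, we can regard $b_\alpha$ as a function on $\mathcal R^m$.

**Programs and tests.** A *context* $w$ consists of a seat $a$, records for the other $m-1$ seats, and an outcome $y$. Let $U_{u,w}(\rho)$ be the record that game $u$ would give to $\rho$ in seat $a$ in this context.

A *program* starts from one of the functions $b_\alpha P_t$, with $t\le T$, and applies a sequence of the operations below. A *test* is a function $f:\mathcal R\to[-1,1]$ produced by a program.

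- **Mix.** Replace a test $f$ by $\frac12(f+f\circ U_{u,w})$, for a time $u\le T$ and a context $w$.
- **Difference.** Replace a test $f$ by $b_\alpha g_{a,e}$, where $e\in\{1,2\}$, $u\le T$, and
$$g_{a,e}=\tfrac12\big[f(U_{u,a}(\cdot,+1))^e-f(U_{u,a}(\cdot,-1))^e\big].\tag{2}$$
- **Average.** Remove one argument of a function $g$ by forming $\frac1r\sum_{l=1}^r\chi(\xi_l)\,g(\dots,\rho_l,\dots)$, for a basis function $\chi$, types $\xi_l$ and records $\rho_l$. With $r=1$ and $\chi=\chi_0$, this fixes an argument.
- **Clip.** Replace a function $h$ of one record by $\pm2^jh$ truncated to $[-1,1]$, for an integer $j$ with $|j|\le n$.

An Average has length $r$. The start and every other operation have length one. Each unit of length can be specified with $O(\sigma)$ bits, and every function produced is bounded by $C_0$. The collection of programs does not depend on the actual types or games.

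For a nonconstant basis function $\chi$, define

$$\psi(x,z)=\chi(x)z-z^2,\qquad \Psi_t(f)=\sum_{i=1}^n\psi\big(x_i,f(\rho_i^t)\big).$$

Call time $t$ *$(\ell,q)$-blind* if $\Psi_t(f)\le nq$ for every such $\chi$ and every test of length at most $\ell$. Since $\psi\le1/4$, every time is $(\ell,1)$-blind for all $\ell$. Put $H=4m$.

**Lemma 1.** *(Products of types). Fix the types and the records at time $t$. Suppose $t$ is $(\ell+H/q,q)$-blind, where $1/n\le q\le1$. Let $g:\mathcal R^m\to\mathbb R$ have length at most $\ell+1$. Let $j_1,\dots,j_m$ be independent uniform players, and let $S$ be a set of $k$ seats with $\alpha_a\ne0$ for $a\in S$. For any function $\eta$ of $(j_a)_{a\notin S}$ with $|\eta|\le1$,*

$$\Big|\mathbb E\Big[\eta\prod_{a\in S}\chi_{\alpha_a}(x_{j_a})\;g(\rho^t_{j_1},\dots,\rho^t_{j_m})\Big]\Big|\le O\big(q^{k/2}\|g\|+1/n\big).$$

*Here $\|\cdot\|$ is the $L^2$ norm when the arguments are records of independent uniform players.*

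**Proof (of Lemma 1).** First consider a function $h$ of one record whose program leaves room for one Clip. Put $\omega=(\|h\|^2+n^{-2})^{1/2}$, and choose a power of two $\mu\in[\sqrt q/\omega,\,2\sqrt q/\omega]$. Its exponent lies in the permitted range.

Let $f$ be the truncation of $\pm\mu h$. Blindness gives

$$\mathbb E_j[\chi(x_j)f(\rho_j^t)]\le q+\|f\|^2\le5q.$$

Truncation changes a number $z$ by at most $z^2/4$, so it changes this expectation by at most $q$. Using both signs, we obtain

$$\big|\mathbb E_j[\chi(x_j)h(\rho_j^t)]\big|\le6\sqrt q\,\omega.\tag{3}$$

Now take a seat $a\in S$ and draw $r=\lceil1/q\rceil$ independent uniform players. Apply Average in seat $a$, using their records, their types and $\chi_{\alpha_a}$. Call the result $\hat g$.

Fix the other arguments, and let $h$ be the resulting section of $g$. Over the sampled players, $\hat g$ has mean $\mathbb E_j[\chi_{\alpha_a}(x_j)h(\rho_j^t)]$ and variance at most $q\|h\|^2$. Applying (3) and averaging over the other arguments gives

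$$\mathbb E\|\hat g\|^2\le37q\,(\|g\|^2+n^{-2}).$$

Every realization of $\hat g$ is produced by a program, so we can repeat this for each seat in $S$. All tests used along the way have length at most

$$\ell+1+kr+(m-1)+1\le\ell+H/q,$$

so (3) applies each time. The final function $\tilde g$ satisfies $\mathbb E\|\tilde g\|^2\le O(q^k\|g\|^2+n^{-2})$. The expectation in the lemma equals $\mathbb E[\eta\tilde g]$, and Cauchy–Schwarz finishes the proof. ∎

Next we compare a real game with a simulated one. Write $\mathbb E_{u-1}$ for expectation given the types and the first $u-1$ games. For a fixed test $f$, put

$$X_u(f)=\Psi_u(f)-\Psi_{u-1}(f),\qquad A_u(f)=\mathbb E_{u-1}X_u(f)+\lambda\,\mathbb E_{u-1}X_u(f)^2,\qquad\lambda=\frac1{72m}.$$

Let $\nu_u$ be the following law on contexts. The seat is uniform, the other records are those of independent uniform players at time $u-1$, and the outcome is a fair coin.

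**Lemma 2.** *(One step backward). Fix the types and the first $u-1$ games. Let $f$ be a test of length at most $\ell$, and suppose time $u-1$ is $(\ell+H/q,q)$-blind, where $1/n\le q\le1$. With probability $2m/n$, let $f'=\frac12(f+f\circ U_{u,w})$ with $w\sim\nu_u$. Otherwise let $f'=f$. Then*

$$\Psi_{u-1}(f)+A_u(f)\le\mathbb E_{f'}\Psi_{u-1}(f')+O(q^{d-1}+1/n).$$

**Proof (of Lemma 2).** For a lineup $(j_1,\dots,j_m)$ with records $\boldsymbol\rho$, put

$$z_a=f(\rho_{j_a}^{u-1}),\qquad z_a^y=f(U_{u,a}(\boldsymbol\rho,y)),\qquad X(y)=\sum_a\big[\psi(x_{j_a},z_a^y)-\psi(x_{j_a},z_a)\big].$$

Then $X_u(f)=X(o_u)$ and $|X(y)|\le3m$. Taking the $j_a$ independent instead of distinct changes the first two moments by $O(1/n)$. We make this replacement. With $y$ a fair coin, define

$$\bar X=\mathbb E X(y),\qquad v=\sum_a\mathbb E(z_a^y-z_a)^2.$$

*Second moment.* The function $\psi$ is 3-Lipschitz in its second argument on $[-1,1]$. Each real outcome has at most twice its probability under a fair coin. Hence $\mathbb E X(o_u)^2\le18mv$, and so

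$$\lambda\,\mathbb E X(o_u)^2\le v/4.\tag{4}$$

*First moment.* In the notation of (2),

$$\mathbb E X(o_u)-\bar X=\sum_a\mathbb E\big[b\cdot\big(\chi(x_{j_a})g_{a,1}-g_{a,2}\big)\big].$$

We have $\|g_{a,1}\|\le\sqrt v$ and $|g_{a,2}|\le2|g_{a,1}|$. Expand $b$ by (1). Each term has nonconstant basis functions in at least $d-1$ seats other than $a$. Apply Lemma 1 to $d-1$ of these seats with $g=b_\alpha g_{a,e}$, putting all remaining factors into $\eta$. The number of terms is constant, so

$$\mathbb E X(o_u)\le\bar X+O\big(q^{(d-1)/2}\sqrt v+1/n\big)\le\bar X+v/4+O(q^{d-1}+1/n).\tag{5}$$

*The simulated game.* We use the identity

$$\psi\Big(x,\frac{z+z'}2\Big)-\psi(x,z)=\frac{\psi(x,z')-\psi(x,z)}2+\frac{(z'-z)^2}4.$$

Sum it over the $n$ players, average over $w\sim\nu_u$, and multiply by $2m/n$. This gives

$$\mathbb E_{f'}\Psi_{u-1}(f')-\Psi_{u-1}(f)=\bar X+v/2.$$

Together with (4) and (5), this proves the lemma. ∎

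A *script* $W$ for time $t$ is a set of pairs $(u,w)$ with distinct times $1\le u\le t$. Given a test $f$, put $f_t=f$ and define, going backward,

$$f_{u-1}=\begin{cases}\frac12(f_u+f_u\circ U_{u,w})&\text{if }(u,w)\in W,\\ f_u&\text{if time }u\text{ does not occur in }W.\end{cases}$$

Set

$$Z(f,W)=\Psi_0(f_0)+\sum_{u=1}^t\big[X_u(f_u)-A_u(f_u)\big].$$

**Lemma 3.** *(Uniform concentration). With probability at least $1-e^{-\lambda n\varepsilon/2}$,*

$$Z(f,W)\le n\varepsilon/2+O\big(\sigma(\ell+|W|)\big)$$

*simultaneously for all nonconstant $\chi$, all $t\le T$, all $\ell$, all tests $f$ of length $\ell$, and all scripts $W$ for time $t$.*

**Proof (of Lemma 3).** Fix these choices. The functions $f_0,\dots,f_t$ are then deterministic. The initial records do not depend on the types, so Hoeffding's lemma gives $\mathbb E e^{\lambda\Psi_0(f_0)}\le1$.

Since $|\lambda X_u|\le1$, the inequality $e^z\le1+z+z^2$ gives $\mathbb E_{u-1}e^{\lambda X_u(f_u)}\le e^{\lambda A_u(f_u)}$. Hence $\mathbb E e^{\lambda Z}\le1$.

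For some $\kappa=O(\sigma)$, there are at most $e^{\kappa(\ell+N)}$ choices with length $\ell\ge1$ and $|W|=N$. For each, apply Markov's inequality to the event

$$\lambda Z>\lambda n\varepsilon/2+(\kappa+2)(\ell+N).$$

The claim follows because $\sum_{\ell\ge1,N\ge0}e^{-2(\ell+N)}<1$. ∎

**Proof (of Theorem 1).** Fix types and games for which Lemma 3 holds. For a constant $K\ge16m$ to be chosen, define

$$\ell(t,q)=\frac{2H}\varepsilon+\frac{K(T-t)}n-\frac Hq.$$

We prove by induction on $t$ that

$$\text{time }t\text{ is }(\ell(t,q),q)\text{-blind for every }q\in[\varepsilon,1].\tag{6}$$

The argument includes $t=0$, for which the sums below are empty. Fix $q$, $\chi$ and a test $f$ of length at most $\ell(t,q)$. For every script, telescoping gives

$$\Psi_t(f)=Z(f,W)+\sum_{u=1}^t\big[\Psi_{u-1}(f_u)+A_u(f_u)-\Psi_{u-1}(f_{u-1})\big].\tag{7}$$

Keeping the real run fixed, draw $W$ at random. Include each time $u$ independently with probability $2m/n$, with an independent context from $\nu_u$. This law depends on the real run, which is allowed because Lemma 3 holds for all scripts. The test $f_u$ depends only on the script after time $u$. Conditional on that part, the step from $f_u$ to $f_{u-1}$ is exactly the step in Lemma 2.

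It remains to choose the parameter with which to apply that lemma. Let $N_u$ count the script entries after time $u$, and put

$$\tau_u=\frac{t-u+1}n,\qquad\zeta_u=\frac Hq+K\tau_u.$$

Define

$$q_u=\begin{cases}\min\{1,\max\{\varepsilon,4H/\zeta_u\}\}&\text{if }N_u\le\zeta_u/2,\\ 1&\text{otherwise.}\end{cases}$$

The test $f_u$ has length at most $\ell(t,q)+N_u$. If $q_u<1$, then $N_u+2H/q_u\le\zeta_u$, which is equivalent to

$$\ell(t,q)+N_u+H/q_u\le\ell(u-1,q_u).$$

The induction hypothesis therefore permits Lemma 2 with parameter $q_u$. If $q_u=1$, the lemma's hypothesis is automatic.

The variable $N_u$ is binomial with mean at most $2m\tau_u$. Thus

$$\Pr(N_u>\zeta_u/2)\le e^{4m\tau_u-\zeta_u/2}\le e^{-\zeta_u/4}\le32/\zeta_u^2.$$

Since $d-1\ge2$, it follows that $\mathbb E_Wq_u^{d-1}\le\varepsilon^{d-1}+(16H^2+32)/\zeta_u^2$. Moreover,

$$\sum_{u=1}^t\zeta_u^{-2}\le n\int_0^\infty\frac{d\tau}{(H/q+K\tau)^2}=\frac{nq}{KH}.$$

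Now average (7) over $W$, using Lemmas 2 and 3 and $\mathbb E|W|\le2mT/n$. We obtain

$$\Psi_t(f)\le\frac{n\varepsilon}2+C_1\Big(\frac\sigma\varepsilon+\frac{\sigma KT}n+T\varepsilon^{d-1}+\frac{nq}K\Big),$$

where $C_1$ does not depend on $K$. Take $K=\max\{16m,8C_1\}$, so that the last term contributes at most $nq/8$. For large $C$ and small $c$, the hypotheses of the theorem make each of the other three terms in parentheses contribute at most $n\varepsilon/8$. Hence $\Psi_t(f)\le nq$, which proves (6).

In particular, every $t\le T$ is $(H/\varepsilon,\varepsilon)$-blind. To bound $\mathrm{Adv}_t$, replace the fresh lineup by independent players at a cost of $O(1/n)$, and expand $b$ by (1). Apply Lemma 1 to each term, with $\ell=0$, $g=b_\alpha P_t$ and $k=d$. This gives $|\mathrm{Adv}_t|\le O(\varepsilon^{d/2}+1/n)$.

Finally, take a union bound over the $2^B$ systems available to the referee. For $c\le\lambda/4$, the failure probability is at most $2^Be^{-\lambda n\varepsilon/2}\le e^{-cn\varepsilon}$. ∎

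### 6.2 Proof of Theorem 2

Call a game *simple* if seats $1,\dots,d$ hold roles $1,\dots,d$ in order and all other players are neutral. This has probability bounded below by a positive constant. In a simple game, the active players are independent and uniform in their roles, and the outcome has mean $\theta\prod_{r=1}^dx_{i_r}$. The *recipient* of a simple game at time $t$ is the player in the seat $r\in\{1,\dots,d\}$ with $r\equiv t\pmod d$.

Our systems run in phases of predetermined length. A rating stores the time of its last update, so changes due at the end of a phase can be made when the record is next used.

**Lemma 4.** *(Amplification). Suppose every active player holds a guess $h_i\in\{\pm1\}$, and $\frac1{n'}\sum_{i\in R_r}h_ix_i\ge\gamma$ for every $r\ge1$, where $\gamma\ge n^{-1/2}$ is known. With $O(\log n)$-bit ratings and $O(n\gamma^{-2(d-2)}\log^2n)$ further games, all guesses can be made correct with probability $1-o(1)$.*

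**Proof (of Lemma 4).** Let $k$ be the least odd integer above $A\gamma^{-2(d-2)}\log n$, for a large constant $A$. Guesses are frozen during a phase. Each simple game gives its recipient a vote, equal to the outcome times the guesses of the other $d-1$ active players.

By a Chernoff bound, after $O(nk)$ games all active players have $k$ votes with probability at least $1-n^{-2}$. Each then adopts the majority of its first $k$ votes. Two counters of $O(\log n)$ bits suffice.

Condition on which games are simple and on their recipients. The votes are then independent, and each has correlation at least $\theta\gamma^{d-1}$ with its recipient's type. A majority of $k$ independent signs of mean $\mu\ge0$ has mean at least $c_0\min\{1,\mu\sqrt k\}$, for an absolute constant $c_0>0$. Each new guess therefore has correlation at least

$$c_0\min\{1,\theta\gamma\sqrt{A\log n}\}.$$

By Hoeffding's inequality, each role's average deviates from its mean by $O(\sqrt{\log n/n})$ with probability at least $1-n^{-2}$. For large $A$, the guaranteed correlation thus doubles whenever $\gamma\le c_0/4$. Repeat with $2\gamma$ in place of $\gamma$.

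After $O(\log n)$ phases we have $\gamma>c_0/4$. In the next phase, each majority is wrong with probability at most $\exp(-A\theta^2\gamma^2\log n/2)\le n^{-2}$. A union bound finishes the proof. ∎

**Proof (of Theorem 2).** If $B$ is below a sufficiently large constant, ignore the advice and set every guess to $+1$. By the central limit theorem, all active roles have correlation at least $n^{-1/2}$ with probability bounded below by a positive constant.

Otherwise, split each active role into $\lfloor B/(d+1)\rfloor$ nearly equal blocks. The advice gives the sign of the sum of types in each block, and the block's players use it as their guess. A role's correlation is the sum of its absolute block sums divided by $n'$. It has mean $\Omega(\sqrt{B/n})$ and variance at most $1/n'$. By Chebyshev's inequality, all active roles have correlation $\Omega(\sqrt{B/n})$ with probability $1-O(1/B)$.

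In both cases, Lemma 4 gives the stated number of games. ∎

### 6.3 Proof of Theorem 3

We express every active player's type approximately through a small set of anchors, solve for the anchors with the assumed circuit, and then amplify. Put

$$p_0=n^{-1/(d-1)},\qquad D=n^\delta p_0^{-(d-2)},\qquad p_{j+1}=\min\{1,Dp_j^{d-1}\}.$$

Since $p_{j+1}\ge\min\{1,n^\delta p_j\}$, we have $p_J=1$ for some $J\le\lceil1/\delta\rceil$. The anchors are the first $\lceil p_0n'\rceil$ players in each active role. There are $N=\Theta(n^{(d-2)/(d-1)})$ of them.

**Step 1: formulas.** A *formula* is a signed product of variables $z_i$ indexed by anchors. At level zero, anchor $i$ holds the formula $z_i$.

Phase $j+1$ lasts $O(nD\log n)$ games. A simple game is *useful* if its $d-1$ active players other than the recipient hold level-$j$ formulas. At its first useful game of the phase, the recipient stores the outcome times the product of these formulas. This is its level-$(j+1)$ formula. Formulas have at most $(d-1)^J$ factors, so all levels fit in $O(\log n)$ bits.

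We claim that, with probability $1-o(1)$, at least a fraction $p_j$ of each active role holds a level-$j$ formula, for every $j\le J$. Suppose this holds at level $j$. With a large enough constant in the phase length, each active player receives a formula with probability at least $1-n^{-3p_{j+1}}$.

If $p_{j+1}\ge1/2$, a union bound shows that all do. Otherwise this probability is at least $1.9p_{j+1}$ for large $n$, by concavity. The events are negatively correlated, because each game has at most one recipient. Chebyshev's inequality then proves the claim.

For $z\in\{\pm1\}^N$, let $G_r^j(z)$ be the average of $x_i$ times the value of $i$'s formula at $z$, over the level-$j$ holders in role $r$. Condition on the earlier phases, on which games are useful, and on their recipients. The terms of $G_r^{j+1}(z)$ are then independent signs with mean $\theta\prod_{r'\ne r}G_{r'}^j(z)$. Their number divided by $N$ tends to infinity. Hoeffding's inequality and a union bound over $z$ give, with probability $1-o(1)$,

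$$G_r^{j+1}(z)=\theta\prod_{r'\ne r}G_{r'}^j(z)+o(1)\qquad\text{uniformly in }z.$$

For the true anchor types $z^*$, we have $G_r^0(z^*)=1$. Hence every $G_r^J(z^*)$ is at least a positive constant.

**Step 2: equations.** A message of $O(\log n)$ bits can be broadcast by copying it among the participants of each game. When $j$ players have it, a game informs another with probability at least $j(n-j)/n^2$. A window of $O(n\log n)$ games therefore reaches everyone with probability at least $1-n^{-2}$, as in [15].

Use $M=\lceil N\log n\rceil$ windows. If the first game of a window is simple, broadcast the equation stating that the product of its $d$ level-$J$ formulas equals its outcome. Otherwise broadcast a blank. This defines an instance of $\mathrm{MaxXOR}_k$ with $k=d(d-1)^J$.

Score an assignment by $+1$ for a satisfied equation, $-1$ for a violated equation, and $0$ for a blank. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average score of every $z$ is

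$$\Pr(\text{a game is simple})\cdot\theta\prod_{r=1}^dG_r^J(z)+o(1).$$

Comparing an optimal assignment $\hat z$ with $z^*$ shows that $\prod_rG_r^J(\hat z)$ is at least a positive constant.

**Step 3: solving and amplifying.** The assumed circuit for $\hat z$ has $N^{1+o(1)}<n$ gates. Assign each gate to a different player, and give it one broadcast window in topological order. That player remembers the gate's two inputs when they are broadcast, and broadcasts the gate's value in its own window. Every active player also remembers the outputs for the constantly many anchors in its formula. There are fewer than $n$ windows, so all broadcasts succeed with probability $1-o(1)$.

Each active player now guesses the value of its formula at $\hat z$. The role correlations $G_r^J(\hat z)$ are bounded away from zero, and an even number of them are negative. Negating the types in an even number of active roles leaves $F$ unchanged. Lemma 4 therefore applies with constant $\gamma$ to this equivalent type vector, and the system learns the model.

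The ratings have $O(\log n)$ bits throughout. The total number of games is

$$O(nD\log n)+N^{1+o(1)}\,n\log n+O(n\log^2n)=n^{2-\frac1{d-1}+\delta+o(1)}.\qquad∎$$
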